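# Linearized Gradients Can Make Online Optimal Power Flow Chaotic on Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gan and Low proved that their online algorithm for optimal power flow converges with exact gradients, and proposed cheaper gradients based on linearized power flow. We show that, without line search, convergence can fail after this substitution, however accurate the linearization and however small the stepsize. Our examples are strongly convex loss minimization problems on lightly loaded line feeders with highly resistive cables and only lower voltage limits. For every continuous map of a cube into itself, there is such a feeder on which the algorithm, suitably initialized, iterates that map forever with a prescribed error per step. The lowest voltage alternates between the two ends of the cable, and its dwell times encode the orbit. In particular, the algorithm can be chaotic. The reactive loads in these examples can be arbitrarily close to one critical value. This value is sharp within our family of feeders: below it, the algorithm converges from the same region of initial points. We also give an eight-bus example in which every fixed point is unstable for every stepsize.**

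***Index Terms*—Chaos, DistFlow equations, feedback optimization, linearized power flow, optimal power flow (OPF).**

## I. Introduction

Online OPF algorithms apply each iterate to the grid and compute the next one from measurements. The grid supplies exact voltages and flows, but not their derivatives. Gan and Low [13] analyze a log-barrier gradient method with exact derivatives, and then propose replacing them with those of the linearized DistFlow equations [4]. They report excellent numerical accuracy with a line search, and recommend a constant stepsize for real-time use. We ask whether their convergence theorems extend to the approximate gradient.

Later work suggests that they might. Related controllers converge on linearized networks [6], [19]. On nonlinear networks, regularized primal-dual methods approach a neighborhood of the optimum whose size depends on the model error [5], [10]. Colombino, Simpson-Porco and Bernstein [8] give a sufficient condition for convergence with an approximate Jacobian, and experiments show considerable robustness [18]. More accurate gradients are developed in [16]. Known sources of trouble include excessive gain [11], insufficient timescale separation [14], and voltage sensitivities that change sign [17]. None of these is present in our examples. We know of no earlier example in which the error of linearized DistFlow alone prevents convergence on a convex problem at arbitrarily small stepsizes.

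**Summary and contributions.** Section II states the algorithm. Section III constructs line feeders with a small parameter $\varepsilon$ and a normalized reactive load profile $h$. The loading and the $x/r$ ratio of the cable are of order $\varepsilon$. The OPF problem is strongly convex, and every linearized voltage sensitivity has relative error $O(\varepsilon)$.

Section IV gives three results for small $\varepsilon$ and small barrier parameters, all under the exact power flow equations.

1. If every $h_i<1$, the algorithm with small stepsizes converges from every point of an invariant region $\Omega$ along the voltage limit.
2. On one feeder with eight buses, every fixed point is unstable for every stepsize.
3. Profiles arbitrarily close to $h=\mathbf 1$ make the algorithm, started in $\Omega$, simulate any given continuous map in any dimension.

Section V proves the third result. The two active barrier terms act as a relay, and the cable acts as a linear filter that the loads can program.

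The proof draws on ideas from other fields. Fiedler and Poláčik [12] obtain complicated dynamics by adding one nonlocal term to a diffusion equation. Switching times are a classical tool for proving chaos in delay equations [2]. The scalar recurrence we use is a version of the neuronal equation of [7], and the idea of folding a network into one delayed node appears in [3]. Universality is also known for learning in games [1]. Our contribution is to obtain such behavior from a fixed algorithm and the power flow equations, and to locate the load at which it begins on these feeders.

## II. Problem Formulation

### A. Model

Consider a single-phase line with buses $0,\dots,n$. Line $j$ joins buses $j-1$ and $j$. It has impedance $z_j=r_j+\mathbf ix_j$, sending-end power $S_j=P_j+\mathbf iQ_j$, and squared current $\ell_j$. Bus $j$ has injection $p_j+\mathbf iq_j$ and squared voltage $v_j$. With $v_0=1$ and $S_{n+1}=0$, the DistFlow equations are

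$$S_j=S_{j+1}+z_j\ell_j-(p_j+\mathbf iq_j),\tag{1a}$$
$$v_{j-1}-v_j=2(r_jP_j+x_jQ_j)-|z_j|^2\ell_j,\tag{1b}$$
$$v_{j-1}\ell_j=P_j^2+Q_j^2.\tag{1c}$$

Write $R_k=\sum_{j\le k}r_j$, $X_k=\sum_{j\le k}x_j$, and $j\wedge k=\min(j,k)$.

### B. OPF and the Online Algorithm

Real injections are fixed, and reactive injections range over a box $\mathcal X$. We minimize the loss subject to $v_k\ge\underline v$, using the barrier objective

$$L(q)=\sum_{j=1}^n r_j\ell_j-\mu\sum_{k=1}^n\ln(v_k-\underline v).$$

This is OPF($\mu$) of [13] with the loss as cost and no upper voltage limits. A point of $\mathcal X$ is *strictly feasible* if all $v_k>\underline v$.

The linearized sensitivities are

$$\partial_{p_j}v_k\approx2R_{j\wedge k},\qquad \partial_{q_j}v_k\approx2X_{j\wedge k}.\tag{2}$$

The approximate gradient [13, (21b)] is

$$\partial_{q_j}\hat L=-2\sum_{k\le j}\frac{r_kQ_k}{v_{k-1}}-2\sum_{k=1}^n\frac{r_k\ell_k}{v_{k-1}}X_{j\wedge(k-1)}-2\sum_{k=1}^n\frac{\mu X_{j\wedge k}}{v_k-\underline v},\tag{3}$$

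evaluated at the exact solution of (1). The algorithm is

$$q(\nu+1)=\big[q(\nu)-\eta_\nu\,\partial_q\hat L(q(\nu))\big]_{\mathcal X},\tag{4}$$

where $[\cdot]_{\mathcal X}$ is projection. A statement holds *for small stepsizes* if it holds whenever $0<\eta_\nu\le\bar\eta$ and $\sum_\nu\eta_\nu=\infty$, where $\bar\eta>0$ may depend on the instance and on $\mu$. This includes both constant and diminishing stepsizes.

## III. Construction

### A. The Feeder

Fix $m\ge2$ and $h\in\mathbb R^m$, and let $n=2m+1$. Set

$$z_1=1+\mathbf i,\qquad z_2=\dots=z_n=1+\mathbf i\varepsilon,\qquad \underline v=1-2\varepsilon.$$

We call lines $2,\dots,n$ the *cable*, and lines $2i$ and $2i+1$ its *section* $i$. Define a reference state by

$$v_1^\circ=v_n^\circ=\underline v,\qquad v_k^\circ=\underline v+\varepsilon^2\quad(1<k<n),$$
$$Q_1^\circ=-2\varepsilon,\qquad Q_{2i}^\circ=\varepsilon h_i-\varepsilon^2,\qquad Q_{2i+1}^\circ=-\varepsilon h_i-\varepsilon^2.$$

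The small roots of (1b)–(1c) give $P_1^\circ=3\varepsilon+O(\varepsilon^2)$ and $P_j^\circ=O(\varepsilon^2)$ for $j\ge2$. Then (1a) defines injections $p^\circ,q^\circ$. In particular, bus $2i$ carries a reactive load $2\varepsilon h_i+O(\varepsilon^3)$.

All injections are fixed at these values except the reactive injections at odd buses:

$$q_{2i+1}=q^\circ_{2i+1}+\varepsilon^2u_i,\qquad |u_i|\le U,\qquad i=0,\dots,m.$$

To specify $U$, let $D$ be the $m\times m$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Its inverse $K$ has positive entries and eigenvalues greater than $1/4$. Take $U=48\sqrt m\,\|K\|+2$.

Throughout, $\varepsilon$ is sufficiently small and $0<\mu\le\varepsilon^5$. Constants in $O(\cdot)$ may depend on $m$, $h$, and tolerances chosen before $\varepsilon$. They do not depend on $\varepsilon$, $\mu$, $u$, or the stepsizes. The next three lemmas are proved in Appendix A.

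*Lemma 1 (Convexity and accuracy):* On $\mathcal X$, equations (1) have an analytic solution with nonsingular Jacobian, and no other solution meets the voltage limits. The loss is strongly convex, uniformly in $\varepsilon$, and every $v_k$ is concave. Each approximation in (2) is correct to within a factor $1+O(\varepsilon)$.

Thus conditions C1–C4 of [13] hold, and $L$ is smooth and strongly convex with compact sublevel sets. With the exact gradient and a sufficiently small constant stepsize, gradient projection converges to the unique minimizer from any strictly feasible point.

### B. Closed-Loop Equations

Define

$$F_i=\sum_{l\ge i}u_l,\qquad w_i=u_i-u_{i-1},\qquad e=\mathbf 1-h,$$
$$y=\frac{v_n-v_1}{4\varepsilon^3},\qquad b_k=\frac{\mu}{\varepsilon(v_k-\underline v)},\qquad B=\sum_{k=1}^nb_k.$$

The vectors $F$ and $w$ have components $1,\dots,m$, and the total $F_0$ is kept separate. Since $w_i=2F_i-F_{i-1}-F_{i+1}$ with $F_{m+1}=0$,

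$$F=Kw+O(|F_0|).\tag{5}$$

Put $f_i=-\partial_{q_{2i+1}}\hat L/(4\varepsilon^2)$. An unprojected step of (4) is then $u\leftarrow u+4\eta_\nu f(u)$.

*Lemma 2 (Expansion):* On $\mathcal X$,

$$v_1-\underline v=2\varepsilon^2F_0+O(\varepsilon^3),\qquad v_k-v_1=\varepsilon^2+O(\varepsilon^3)\quad(1<k<n),\tag{6a}$$
$$y=e^TF+O(\varepsilon).\tag{6b}$$

At strictly feasible points, $b_k=O(\varepsilon^2)$ for $1<k<n$, and

$$f_0=\frac{B-2}{2\varepsilon}+O(1),\qquad f_i-f_{i-1}=b_n-1-F_i+O(\varepsilon).\tag{7}$$

The linearized model predicts (6b) with $\mathbf 1$ in place of $e$. The difference has a physical cause. For $h_i>0$, raising $F_i$ shifts loss from the first line of section $i$ to the second. Real power must then travel farther, which lowers $v_n$. This effect is negligible in each voltage separately, but it is of leading order in $v_n-v_1$.

By (6), there is a constant $C_1>0$ such that $F_0\ge C_1\varepsilon$ implies $v_k-\underline v\ge\varepsilon^3$ for all $k$, and hence $B\le n\varepsilon$. Let $\Omega$ be the set of controls in the box with

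$$\|w\|_2\le24\sqrt m,\qquad F_0\le2C_1\varepsilon,\qquad v_k-\underline v\ge\frac{\mu}{6\varepsilon}\quad\text{for all }k.$$

*Lemma 3 (Invariant region):* The set $\Omega$ is convex and compact, and $F_0=O(\varepsilon)$ on it. It contains every $u$ with $\|w\|_2\le24\sqrt m$ and $F_0=C_1\varepsilon$. For small stepsizes, iterates that start in $\Omega$ stay there and are never projected.

## IV. Convergence Analysis

### A. Convergence Below a Critical Load

*Theorem 4 (Convergence):* Suppose $h_i<1$ for all $i$. For small $\varepsilon$, every $0<\mu\le\varepsilon^5$, and small stepsizes, algorithm (4) has a fixed point in $\Omega$ to which it converges from every point of $\Omega$.

The proof is in Appendix B. In terms of the impedance $r+\mathbf ix$ of one cable line, $h_i=1$ corresponds at leading order to a reactive load of $2x/r^2$ per unit.

### B. A Small Unstable Feeder

*Theorem 5 (Instability):* Let $m=3$ and $h=(0,11/4,0)$. For small $\varepsilon$, every $0<\mu\le\varepsilon^5$, and every constant stepsize $\eta>0$, each strictly feasible fixed point of (4) is interior to the control range. The Jacobian of the iteration there has a real eigenvalue greater than $1$.

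This is also proved in Appendix B.

### C. Universality at the Critical Load

Place iterate $\nu$ at time $t=4\sum_{l<\nu}\eta_l$, and interpolate $u$ linearly. Let $\operatorname{sat}(\zeta)=\min(1,\max(0,\zeta))$.

*Theorem 6 (Universality):* Let $\Phi:[0,1]^d\to[0,1]^d$ be continuous and let $0<\delta<1$. There exist $m$, a profile $h\in(1-\delta,1+\delta)^m$, constants $T,c>0$, and integers $1\le\sigma_1<\dots<\sigma_d\le N$ with the following property.

For small $\varepsilon$, every $0<\mu\le\varepsilon^5$, and small stepsizes, there is a continuous assignment of an initial point in $\Omega$ to each $\xi_0\in[0,1]^d$. The resulting run of (4) has switching times $t_0<0<t_1<t_2<\cdots$, tending to infinity and continuous in $\xi_0$, such that:

1. At nonnegative times in $(t_k+\delta,t_{k+1}-\delta)$, the lowest voltage is at bus $1$ if $k$ is even and at bus $n$ if $k$ is odd. Over any two consecutive such intervals, some injection varies by at least $c\varepsilon^2$.
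2. With $\zeta_k=t_k-t_{k-1}-T$ and $\xi_r=(\operatorname{sat}\zeta_{(r-1)N+\sigma_i})_{i=1}^d$,
$$\|\xi_r-\Phi(\xi_{r-1})\|_\infty\le\delta\qquad\text{for all }r\ge1.$$

The error bound holds per step and for all time. Taking $\Phi$ constant near each of finitely many points therefore simulates any map of a finite set exactly. Taking $\Phi$ to be a horseshoe gives chaos.

*Corollary 7 (Chaos):* There is a profile $h$ for which, under the conditions of Theorem 6, every infinite binary sequence is realized by a run from $\Omega$. The dwell time with index $(r-1)N+\sigma_1$ lies in $T+[0.2,0.4]$ if symbol $r$ is $0$, and in $T+[0.6,0.8]$ if it is $1$.

*Proof:* Take $d=1$, $\delta=0.1$, $\Phi(0.2)=\Phi(0.8)=0$, and $\Phi(0.4)=\Phi(0.6)=1$. Suppose that, on a closed interval of values of $\xi_0$, the continuous function $\xi_r$ takes a value at most $0.1$ and a value at least $0.9$. This holds for $r=1$ on $[0,1]$. For either target interval, some closed subinterval is mapped onto it by $\xi_r$. On that subinterval, $\xi_{r+1}$ again takes values at most $0.1$ and at least $0.9$. Intersect the nested intervals. ∎

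The oscillations are small relative to the load, but they cover a fixed fraction of the control range as $\varepsilon\to0$. Their size also matches the gradient error. On $\Omega$, the flows and the weights $\mu/(v_k-\underline v)$ are $O(\varepsilon)$, so (3) differs from the exact gradient by $O(\varepsilon^2)$. A guarantee of convergence to a neighborhood proportional to that error therefore cannot be improved in order, even if the neighborhood is recentered.

## V. Programming the Feeder

For a kernel $g\in L^1(0,\infty)$, write $(g*\theta)(t)=\int_0^\infty g(\tau)\theta(t-\tau)\,d\tau$. A *$\gamma$-solution for $g$* is a measurable $\theta:\mathbb R\to[-1,1]$ together with a continuous $y:[0,\infty)\to\mathbb R$ such that, for $t\ge0$,

$$|y(t)-(g*\theta)(t)|\le\gamma,\qquad \theta(t)=\operatorname{sgn}y(t)\ \text{ if }|y(t)|>\gamma.$$

This describes a relay in feedback with a linear filter. We call the restriction of $\theta$ to $t<0$ its *past*.

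*Lemma 8 (Relay realization):* Let $g_h(\tau)=(h-\mathbf 1)^TK\exp(-K\tau)\mathbf 1$.

1. As $m$ and $h$ vary, the kernels $g_h$ are dense in $L^1(0,\infty)$.
2. Fix $h$ and $\gamma>0$. For small $\varepsilon$ and small stepsizes, take any past $\theta$ and start (4) at
$$F_0=C_1\varepsilon,\qquad w=-\int_0^\infty\exp(-K\tau)\mathbf 1\,\theta(-\tau)\,d\tau.\tag{8}$$
This point is in $\Omega$, and the past extends to a $\gamma$-solution for $g_h$ whose $y$ is the scaled voltage difference along the run.

The dwell times of a relay can be made to obey the recurrence

$$\Big|\zeta_k-\operatorname{sat}\Big(a_0+\sum_{j=1}^Na_j\zeta_{k-j}\Big)\Big|\le\alpha,\qquad k\ge1.\tag{9}$$

*Lemma 9 (Dwell times):* Given $a_0,\dots,a_N$ and $0<\alpha<1$, there are $T\ge21$ and a smooth compactly supported kernel $g$ such that the following holds for all small $\gamma$.

Let $t_0=-3$ and $t_k-t_{k-1}=T+\zeta_k$, with $\zeta_k\in[0,1]$ for $k\le0$. Take as past the square wave that switches to $(-1)^k$ at $t_k$. Every $\gamma$-solution with this past has times $t_1<t_2<\cdots$ such that:

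- the numbers $\zeta_k=t_k-t_{k-1}-T$ satisfy (9);
- $(-1)^ky>0$ at nonnegative times in $(t_k+8\gamma,t_{k+1}-8\gamma)$;
- $(-1)^ky\ge1/4$ on $[t_k+4,t_k+5]$ for $k\ge0$.

These times depend continuously on $y$ under locally uniform convergence.

The recurrence, in turn, can simulate any map.

*Lemma 10 (Simulation):* Given $\Phi$ and $\delta$, there are $N$, $a_0,\dots,a_N$, $\sigma_1,\dots,\sigma_d$, $\alpha\in(0,1)$, and continuous functions $\zeta_k(\xi_0)\in[0,1]$ for $k\le0$, such that every continuation satisfying (9) has $\|\xi_r-\Phi(\xi_{r-1})\|_\infty\le\delta$ for all $r\ge1$. Here $\xi_r$ is defined as in Theorem 6.

These lemmas are proved in Appendices C–E.

*Proof of Theorem 6:* Apply Lemma 10 and then Lemma 9, with $8\gamma\le\delta$. By Lemma 8(1), choose $m$ and $h'$ with $\|g-g_{h'}\|_1\le\gamma/2$. Put $h=\mathbf 1+\kappa(h'-\mathbf 1)$, with $\kappa>0$ small enough that $\|h-\mathbf 1\|_\infty<\delta$. Then $g_h=\kappa g_{h'}$.

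Each $\xi_0$ determines a square-wave past and hence an initial point (8). This point is continuous in $\xi_0$ by dominated convergence. Apply Lemma 8(2) with tolerance $\kappa\gamma/2$. Then $(\theta,y/\kappa)$ is a $\gamma$-solution for $g$, and $y$ depends continuously on $\xi_0$ on bounded time intervals. Lemmas 9 and 10 give the switching times and assertion 2.

By (6), the lowest voltage is at bus $1$ when $y>0$ and at bus $n$ when $y<0$. Finally, $y$ alternately reaches $\kappa/4$ and $-\kappa/4$. By (6b), $u$ must vary by an amount bounded below independently of $\varepsilon$. This proves assertion 1. ∎

## VI. Conclusions

Convexity, light loading, accurate sensitivities and small stepsizes together do not guarantee that the approximate-gradient algorithm converges. On the feeders studied here, it converges from $\Omega$ below a critical reactive load and can simulate arbitrary maps arbitrarily near that load.

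These are worst-case examples. We give no numerical bound on $\varepsilon$, or on the feeder length needed for a given map. The results do not cover the line search of [13], which never increases $L$. It remains open whether similar behavior occurs under light loading when all $x/r$ ratios stay in a fixed compact subset of $(0,\infty)$.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* At zero injection, (1) has the solution $S=\ell=0$, $v=1$, with nonsingular Jacobian. This remains true at $\varepsilon=0$. The implicit function theorem gives a solution that is jointly analytic in $\varepsilon$ and the injections, which are $O(\varepsilon)$ on $\mathcal X$.

Equations (1) imply $v_j\ell_j=|S_{j+1}-p_j-\mathbf iq_j|^2$. For any solution with $v\ge\underline v$, backward induction therefore gives $S=O(\varepsilon)$ and $\ell=O(\varepsilon^2)$, and hence $v=1+O(\varepsilon)$. Local uniqueness identifies it with the analytic solution.

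At zero injection, (2) is exact and its entries are at least $2$. This proves the accuracy claim.

The quadratic part of $\ell_j$ at zero injection is $|\sum_{k\ge j}(p_k+\mathbf iq_k)|^2$. Any combination of these $n$ forms with positive coefficients is positive definite. By (1a)–(1b), $v_k$ is an affine function of the injections minus

$$\sum_j\Big(2\sum_{l\le j\wedge k}\operatorname{Re}(\bar z_lz_j)-|z_j|^2\,\mathbb 1(j\le k)\Big)\ell_j.$$

All these coefficients are positive at $\varepsilon=0$, as are the $r_j$. Continuity of the Hessians proves the remaining claims. ∎

*Proof of Lemma 2:* Let $\Delta$ denote the change from the reference state. All changes are $O(\varepsilon^2)$. Then (1c) gives $\Delta\ell_j=O(\varepsilon^3)$, and (1a) gives

$$\Delta P_j=O(\varepsilon^3),\qquad \Delta Q_1=-\varepsilon^2F_0+O(\varepsilon^3),$$
$$\Delta Q_j=-\varepsilon^2F_i+O(\varepsilon^4)\quad(j=2i,\,2i+1).$$

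Substitution in (1b) proves (6a). Using (1c) and (1a) again, up to errors $O(\varepsilon^4)$,

$$\Delta\ell_{2i}=-2\varepsilon^3h_iF_i,\qquad \Delta\ell_{2i+1}=\Delta P_{2i+1}=2\varepsilon^3h_iF_i,\qquad \Delta P_{2i}=0.$$

By (1b), the voltage drop across section $i$ changes by $-4\varepsilon^3(1-h_i)F_i+O(\varepsilon^4)$. Summing over $i$ proves (6b). All remainders so far are analytic in $(\varepsilon,u)$, so their $u$-derivatives obey the same bounds.

At a strictly feasible point, (6a) gives $v_k-\underline v\ge\varepsilon^2/2$, and so $b_k\le2\varepsilon^2$, for $1<k<n$. Since $X_k=1+(k-1)\varepsilon$ for $k\ge1$, formula (3) gives

$$\partial_{q_1}\hat L=4\varepsilon-2\varepsilon B+O(\varepsilon^2),$$
$$\partial_{q_{2i+1}}\hat L-\partial_{q_{2i-1}}\hat L=-2\Big(\frac{Q_{2i}}{v_{2i-1}}+\frac{Q_{2i+1}}{v_{2i}}\Big)-4\varepsilon^2b_n+O(\varepsilon^3).$$

The two denominators differ by $O(\varepsilon^2)$, so the bracket equals $-2\varepsilon^2(1+F_i)+O(\varepsilon^3)$. This proves (7). ∎

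*Proof of Lemma 3:* Convexity and compactness follow from Lemma 1. Feasibility and (6a) bound $F_0$ below by $-O(\varepsilon)$. By (5), the bounds on $w$ and $F_0$ imply $|u_i|=|F_i-F_{i+1}|\le U-1$. Thus $\Omega$ contains the stated points, and small steps are not projected.

On $\Omega$ we have $0<b_k\le6$. We check that a small step preserves each constraint.

- If all $b_k<3$, a small step keeps them at most $6$. Otherwise $B\ge3$, so all $f_i>0$ by (7), and every voltage rises by Lemma 1.
- If $F_0<C_1\varepsilon$, a small step keeps $F_0\le2C_1\varepsilon$. Otherwise $B\le n\varepsilon$, so all $f_i<0$.
- By (5) and (7), $w$ becomes $(I-4\eta_\nu K)w$ plus a vector of norm at most $24\eta_\nu\sqrt m$. Since $\|I-4\eta_\nu K\|\le1-\eta_\nu$, the bound on $w$ is preserved. ∎

## Appendix B: Proofs of Theorems 4 and 5

Let $\iota=(0,1,\dots,m)^T$. Separating the barriers at buses $1$ and $n$ in (3) gives

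$$f=\tilde f+b_1A_1+b_nA_n,\qquad A_1=\frac{\mathbf 1}{2\varepsilon},\qquad A_n=A_1+\iota.$$

Put $s_k=(v_k-\underline v)/(2\varepsilon^2)$, so that $b_k=\mu/(2\varepsilon^3s_k)$. Define $H$ and $\tilde e$ by $(Hu)_i=F_0/2+\sum_{l=1}^iF_l$ and $\tilde e^Tu=e^TF$. Differentiating the expansions in Appendix A gives, at strictly feasible points,

$$\partial_u\tilde f=-H+O(\varepsilon),\qquad \nabla s_1=\mathbf 1+O(\varepsilon),$$
$$\nabla s_n=\nabla s_1+2\varepsilon\nabla y,\qquad \nabla y=\tilde e+O(\varepsilon).$$

Here each remaining barrier contributes $O(\mu/\varepsilon^4)=O(\varepsilon)$ to $\partial_u\tilde f$. Also $\nabla^2s_k=O(\varepsilon^2)$, because $v_k$ has a bounded Hessian in $q$.

*Proof of Theorem 4:* We use the Meyer–Kalman–Yakubovich lemma [15, Sec. 3.5]. Let $A$ be Hurwitz and let $G(s)=c^T(sI-A)^{-1}b$ have relative degree one. If $\operatorname{Re}G(\mathbf i\omega)>0$ for all real $\omega$ and $\lim_{\omega\to\infty}\omega^2\operatorname{Re}G(\mathbf i\omega)>0$, then some $\Pi'\succ0$ satisfies $\Pi'b=c$ and $\Pi'A+A^T\Pi'\prec0$. Minimality of the realization is not required.

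Take $G(s)=e^TK(sI+K)^{-1}\mathbf 1=e^T(I+sD)^{-1}\mathbf 1$, where $e>0$ by assumption. The vector $\chi=\mathbf 1-(I+sD)^{-1}\mathbf 1$ satisfies

$$(2+1/s)\chi_i=\chi_{i-1}+\chi_{i+1},\qquad \chi_0=\chi_{m+1}=1.$$

For imaginary $s\ne0$ we have $|2+1/s|>2$. Considering the largest $|\chi_i|$ shows that $|\chi_i|<1$ for $1\le i\le m$, so $\operatorname{Re}G(s)>0$. Moreover $G(0)=e^T\mathbf 1>0$, $sG(s)\to e^TK\mathbf 1>0$, and $\omega^2\operatorname{Re}G(\mathbf i\omega)\to e^TK^2\mathbf 1>0$. Hence some $\Pi'\succ0$ satisfies $\Pi'\mathbf 1=Ke$ and $\Pi'K+K\Pi'\succ0$.

Define $\Pi_0\succ0$ by $u^T\Pi_0u=F_0^2/(m+1)+w^T\Pi'w$. Then $\Pi_0\mathbf 1=\mathbf 1$ and $\Pi_0\iota=\tilde e+\rho_0\mathbf 1$ for some $\rho_0$. On the hyperplane $F_0=0$, the form $u^T\Pi_0Hu=w^T\Pi'Kw$ is positive definite. Therefore, for some constants $\Lambda,c_1>0$,

$$u^T\Pi_0Hu+\Lambda(\mathbf 1^Tu)^2\ge2c_1\|u\|^2\quad\text{for all }u.\tag{10}$$

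By Lemma 3 and Brouwer's theorem, $f(u^*)=0$ for some $u^*\in\Omega$. We seek a symmetric $\Pi$ with

$$\Pi\mathbf 1=\nabla s_1,\qquad \Pi\iota=(1+2\varepsilon\rho)\nabla y+\rho\nabla s_1,$$

where gradients are taken at $u^*$. The only compatibility condition is $\iota^T\Pi\mathbf 1=\mathbf 1^T\Pi\iota$, and it determines $\rho=\rho_0+O(\varepsilon)$. We may thus take $\Pi=\Pi_0+O(\varepsilon)\succ0$. By construction, $\Pi A_k=\kappa_k\nabla s_k/(2\varepsilon)$ for $k=1,n$, with scalars $\kappa_k=1+O(\varepsilon)$.

Let $u\in\Omega$ and $\Delta=u-u^*$. We have $\nabla s_k^T\Delta=s_k-s_k^*+O(\varepsilon^2\|\Delta\|^2)$, the $b_k$ are bounded, and $b_k-b_k^*=-b_k^*(s_k-s_k^*)/s_k$. Therefore

$$\Delta^T\Pi f(u)=-\Delta^T\Pi_0H\Delta-\sum_{k\in\{1,n\}}\frac{\kappa_kb_k^*}{2\varepsilon s_k}(s_k-s_k^*)^2+O(\varepsilon)\|\Delta\|^2.$$

By (7), $B^*=2+O(\varepsilon)$, so one of $b_1^*,b_n^*$ is at least $1/2$. Since $s_1,s_n=O(\varepsilon)$ on $\Omega$, the corresponding coefficient in the sum exceeds $\Lambda$. Also $s_k-s_k^*=\mathbf 1^T\Delta+O(\varepsilon\|\Delta\|)$. Now (10) gives $\Delta^T\Pi f(u)\le-c_1\|\Delta\|^2$.

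The map $f$ is Lipschitz on $\Omega$. A small step therefore multiplies $\Delta^T\Pi\Delta$ by at most $1-c_2\eta_\nu$, for some $c_2>0$. Convergence follows from $\sum_\nu\eta_\nu=\infty$. ∎

*Proof of Theorem 5:* Consider a strictly feasible fixed point. If $B\ge3$, then all $f_i>0$, so $u=U\mathbf 1$. This gives $B\le n\varepsilon$, a contradiction. If $B\le1$, then all $f_i<0$, so $u=-U\mathbf 1$, which is infeasible. Hence $1<B<3$ and $F_0=O(\varepsilon)$.

The projection inequality, tested at $u'=(F_0,0,\dots,0)$, gives

$$0\le f^T(u-u')=\sum_{i=1}^m(f_i-f_{i-1})F_i.$$

By (7), $\|F\|_2\le2\sqrt m+O(\varepsilon)$. Thus $u$ is interior and $f(u)=0$.

It follows that $b_1+b_n=2+O(\varepsilon)$ and $F_i=b_n-1+O(\varepsilon)$. Since $e=(1,-7/4,1)$, we get $y=(b_n-1)/4+O(\varepsilon)$. By definition $(b_1-b_n)y\ge0$, which forces $b_1,b_n=1+O(\sqrt\varepsilon)$. In particular, $s_k/b_k=O(\varepsilon^2)$ for $k=1,n$.

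Fix a large constant $\lambda>0$. We have $\partial_uf=\partial_u\tilde f-\sum_{k\in\{1,n\}}(b_k/s_k)A_k\nabla s_k^T$. By the matrix determinant lemma, $\det(\lambda I-\partial_uf)$ has the sign of

$$\det\Big(\operatorname{diag}(s_1/b_1,s_n/b_n)+[\nabla s_1,\nabla s_n]^T(\lambda I-\partial_u\tilde f)^{-1}[A_1,A_n]\Big).$$

Subtract the first row from the second, and the first column from the second. Then divide the second row by $2\varepsilon$ and multiply the first column by $2\varepsilon$. The matrix becomes

$$[\mathbf 1,\tilde e]^T(\lambda I+H)^{-1}[\mathbf 1,\iota]+O(\varepsilon).$$

Here $\tilde e=(0,1,-3/4,1/4)$, so $\det([\mathbf 1,\tilde e]^T[\mathbf 1,\iota])=4\cdot\frac14-6\cdot\frac12=-2$. Thus $\det(\lambda I-\partial_uf)<0$ for large fixed $\lambda$ and small $\varepsilon$. Hence $\partial_uf$ has a real eigenvalue above $\lambda$, and $I+4\eta\,\partial_uf$ has one above $1$. ∎

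## Appendix C: Proof of Lemma 8: Relay Realization

*Part 1.* The eigenvectors of $K$ are $(\sin\frac{ik\pi}{m+1})_{i=1}^m$, with eigenvalues $\lambda_k=(2-2\cos\frac{k\pi}{m+1})^{-1}$. For odd $k$ they are not orthogonal to $\mathbf 1$. So every linear combination of the functions $\exp(-\lambda_k\tau)$, $k$ odd, is some $g_h$.

As $m\to\infty$, these rates become dense in $(1/4,\infty)$. The closure of the kernels thus contains $\exp(-\tau)p(\exp(-\tau))$ for every polynomial $p$. These functions are dense, by the substitution $x=\exp(-\tau)$ and the density of polynomials in $L^1(0,1)$.

*Part 2.* In (8), $\|w\|_2\le4\sqrt m$, so the run starts and stays in $\Omega$. Let $\hat\theta$ be the given past for $t<0$. For $t\ge0$, let it be $1-b_n$ at the latest iterate. Taking $4\bar\eta\le\varepsilon$, equations (5) and (7) give

$$\dot w=-Kw-\hat\theta\,\mathbf 1+O(\varepsilon).$$

Variation of constants, (8) and (6b) yield, uniformly for $t\ge0$,

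$$y=g_h*\hat\theta+O(\varepsilon).\tag{11}$$

Divide $[0,\infty)$ into cells of length $\sqrt\varepsilon$. Since $\dot w$ is bounded and $y=e^TKw+O(\varepsilon)$, the oscillation of $y$ on a cell is $O(\sqrt\varepsilon)$. Since $u_0$ is bounded, integrating the first equation of (7) shows that $B$ has mean $2+O(\sqrt\varepsilon)$ on each cell. Define $\theta$ to be constant on each cell, as follows.

- If $y>\gamma$ somewhere in the cell, then $v_n-\underline v\ge2\gamma\varepsilon^3$ at all iterates in force there. So $b_n=O(\varepsilon)$, and we set $\theta=1$.
- If $y<-\gamma$ somewhere, then likewise $b_1=O(\varepsilon)$. So $\hat\theta=1-B+O(\varepsilon)$, and we set $\theta=-1$.
- Otherwise, let $\theta$ be the mean of $\hat\theta$, clipped to $[-1,1]$. That mean lies in $[-1-O(\sqrt\varepsilon),1]$.

In every case, $\hat\theta-\theta$ is bounded and has mean $O(\sqrt\varepsilon)$ on the cell. Hence

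$$\int_{t-\tau}^t(\hat\theta-\theta)=O(\sqrt\varepsilon)(1+\tau).$$

As $g_h$ and $g_h'$ decay exponentially, integration by parts gives $g_h*(\hat\theta-\theta)=O(\sqrt\varepsilon)$. Together with (11), this proves the claim. ∎

## Appendix D: Proof of Lemma 9: Dwell Times

*The kernel.* Put $W=2N+5$, $T=3W$, and $a_{N+1}=0$. Choose a smooth $\psi$, supported in $[T-W-1,(N+1)T+W+1]$, such that for $|\zeta|\le W$,

$$\psi(T+\zeta)=a_0-(1+a_1)\zeta,$$
$$\psi((j+1)T+\zeta)=(-1)^j(a_j-a_{j+1})\zeta\qquad(1\le j\le N).$$

Choose a smooth $\omega$ that equals $1$ on $[5,T-1]$ and $-1$ on $[T+2,T+7]$. Let it vanish on $[T,T+1]$ and outside $[4,T+8]$, and be strictly monotone on each of the four remaining intervals. Set $\varphi=\psi+M\omega$ and $g=\varphi'/2$, with $M$ to be chosen. Note that $g=0$ on $[0,4]$.

*Response to a square wave.* Let $\theta^\circ$ switch to $(-1)^j$ at $t_j$ for $j\le k$ and never switch again. Assume all $\zeta_j\in[-1,2]$. Integration by parts gives

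$$Y(\tau):=(-1)^k(g*\theta^\circ)(t_k+\tau)=\sum_{j\ge0}(-1)^j\varphi(\tau+t_k-t_{k-j}).$$

For $3\le\tau\le T-1$, the terms in $\omega$ sum to $M[\omega(\tau)-\omega(\tau+T+\zeta_k)]\ge M$. The terms in $\psi$ are uniformly bounded. So $Y\ge1$ on this interval for large $M$.

For $\tau=T+\zeta$ with $-1\le\zeta\le5$, term $j$ has argument $(j+1)T+\zeta+\zeta_k+\dots+\zeta_{k-j+1}$. This lies in the prescribed window for $j\le N$, and beyond the support for $j>N$. The sum telescopes to

$$Y(T+\zeta)=I_k-\zeta+M\omega(T+\zeta),\qquad I_k=a_0+\sum_{j=1}^Na_j\zeta_{k+1-j}.$$

This function of $\zeta$ has derivative at most $-1$. Its zero is $I_k$ if $I_k\in[0,1]$. Since $I_k$ is uniformly bounded, a large $M$ places the zero within $\alpha/2$ of $\operatorname{sat}I_k$ in all cases. Fix such an $M$.

*Induction.* Suppose that $\theta=\theta^\circ$ before time $t_k+3$, except within $4\gamma$ of the switching times. This holds for $k=0$. Let $\tilde\theta$ equal $\theta$ before $t_k+3$ and $(-1)^k$ afterwards, and put $\tilde Y(\tau)=(-1)^k(g*\tilde\theta)(t_k+\tau)$.

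Only boundedly many switches lie within the memory of $g$, and $g,g'$ are bounded. Hence $\tilde Y-Y$ and its derivative are $O(\gamma)$, uniformly in $k$. For small $\gamma$, we have $\tilde Y\ge1/2$ on $[3,T-1]$ and $\tilde Y'\le-1/2$ on $[T-1,T+5]$. Define $t_{k+1}-t_k$ as the zero of $\tilde Y$ in the latter interval. Then

$$|\zeta_{k+1}-\operatorname{sat}I_k|\le\alpha/2+O(\gamma),$$

and in particular $\zeta_{k+1}\in[-1,2]$.

If $\theta=\tilde\theta$ before a time $t$, then $g*\theta=g*\tilde\theta$ up to $t+4$. On $[t_k+3,t_{k+1}-4\gamma)$ we have $(-1)^kg*\tilde\theta>2\gamma$. Advancing four time units at a time, we conclude that $(-1)^ky>\gamma$ and $\theta=\tilde\theta$ throughout this interval.

The two convolutions therefore agree up to $t_{k+1}+3$. On $(t_{k+1}+4\gamma,t_{k+1}+3]$, this gives $(-1)^ky<-\gamma$ and $\theta=(-1)^{k+1}$. The induction is complete.

*Continuity.* For $k\ge1$, replace $t_k$ by

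$$t_k-1+\int_{t_k-1}^{t_k+1}\operatorname{sat}\Big(\frac12-\frac{(-1)^ky(t)}{2\gamma}\Big)dt.$$

The integrand is $1$ before $t_k-4\gamma$ and $0$ after $t_k+4\gamma$. So the new time is within $4\gamma$ of the old one, and it does not change if the window is shifted slightly. For small $\gamma$, all three conclusions of the lemma hold for the new times.

If two such solutions have sufficiently close $y$ on a bounded interval, their sign patterns force the original switching times to agree within $8\gamma$. The same windows can then be used for both, which proves continuity. ∎

## Appendix E: Proof of Lemma 10: Simulation

Cybenko's theorem [9] states that, for a continuous function $\phi$ with limits $0$ at $-\infty$ and $1$ at $+\infty$, linear combinations of functions $\phi(a^T\xi+b)$ are dense in $C([0,1]^d)$. With $\phi=\operatorname{sat}$, it gives

$$\Psi(\xi)=\operatorname{sat}\big(C'\operatorname{sat}(C\xi+c)\big),\qquad \|\Psi-\Phi\|_\infty\le\delta/2.$$

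*The units.* Form units $1,\dots,J$ in this order: four *markers*, the hidden units of $\Psi$, and $d$ *state* units. Hidden units read state units with weights $C$ and biases $c$. State units read hidden units with weights $C'$ and bias $0$. Markers have bias $2$.

Let $c_i$ be the bias of unit $i$, and let $M_0$ bound all these weights and biases in absolute value. Put $\Gamma=2M_0+1$. In place of its bias, give each unit $i$ the weight $\Gamma+c_i/3$ from each of three markers other than itself. Write $W_{il}$ for the resulting weight from $l$ to $i\ne l$.

Let $N=4^{J+1}$. Unit $i$ owns the indices $k\equiv4^i\pmod N$, and all other indices are *idle*. Let $\sigma_1,\dots,\sigma_d$ be the residues of the state units. Set $a_0=-3\Gamma$. For $1\le j\le N$, set

$$a_j=W_{il}\quad\text{if }j\equiv4^i-4^l\pmod N\text{ with }i\ne l,$$

and $a_j=0$ otherwise. By base-four expansion, a sum of at most three of the numbers $4^i$ determines its summands, even modulo $N$. In particular, the $a_j$ are well defined.

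*Clean histories.* Call a sequence *clean* if it is $0$ at idle indices, $1$ at marker indices, and in $[0,1]$ elsewhere. Given a clean history, the argument of $\operatorname{sat}$ in (9) at an index of unit $i$ is exactly its intended input, computed from the latest values of the other units. For a marker this is $2$.

At an idle index $k$, unit $j$ contributes only if $k\equiv4^j+4^i-4^l$ for some $i\ne l$. Here $l\ne j$, because $k$ is idle. A second such representation $(j',i',l')$ gives the multiset identity $\{j,i,l'\}=\{j',i',l\}$. Thus $l'=l$ and $j'\in\{j,i\}$. So at most two units contribute, and the argument is at most

$$-3\Gamma+2(\Gamma+M_0)=-1.$$

*Errors.* Take a periodic clean past with state units equal to $\xi_0$ and hidden units equal to $0$. Choose $\alpha$ with $\alpha\sum_{j\ge1}|a_j|\le1$. By induction, any continuation satisfying (9) stays within $\alpha$ of the clean sequence obtained by resetting idle and marker entries and clipping the rest. Indeed, the arguments remain at most $0$ at idle indices and at least $1$ at markers.

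Each period updates the hidden units and then the state units, each with error $O(\alpha)$. Hence $\xi_r=\Psi(\xi_{r-1})+O(\alpha)$, uniformly in $r$. Take $\alpha$ small enough that this error is at most $\delta/2$. ∎

## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Proc. Conf. Learning Theory*, 2021.

[2] U. an der Heiden and M. C. Mackey, "The dynamics of production and destruction: Analytic insight into complex behavior," *J. Math. Biol.*, vol. 16, 1982.

[3] L. Appeltant *et al.*, "Information processing using a single dynamical node as complex system," *Nature Commun.*, vol. 2, art. 468, 2011.

[4] M. E. Baran and F. F. Wu, "Optimal sizing of capacitors placed on a radial distribution system," *IEEE Trans. Power Del.*, vol. 4, no. 1, 1989.

[5] A. Bernstein and E. Dall'Anese, "Real-time feedback-based optimization of distribution grids: A unified approach," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

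[6] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "Distributed reactive power feedback control for voltage regulation and loss minimization," arXiv:1303.7173.

[7] E. R. Caianiello and A. De Luca, "Decision equation for binary systems: Application to neuronal behavior," *Kybernetik*, vol. 3, 1966.

[8] M. Colombino, J. W. Simpson-Porco, and A. Bernstein, "Towards robustness guarantees for feedback-based optimization," in *Proc. IEEE Conf. Decision Control*, 2019.

[9] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Control Signals Syst.*, vol. 2, 1989.

[10] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, vol. 9, no. 2, 2018.

[11] M. Farivar, L. Chen, and S. H. Low, "Equilibrium and dynamics of local voltage control in distribution systems," in *Proc. IEEE Conf. Decision Control*, 2013.

[12] B. Fiedler and P. Poláčik, "Complicated dynamics of scalar reaction diffusion equations with a nonlocal term," *Proc. Roy. Soc. Edinburgh A*, vol. 115, 1990.

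[13] L. Gan and S. H. Low, "An online gradient algorithm for optimal power flow on radial networks," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 3, 2016.

[14] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, "Timescale separation in autonomous optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 2, 2021.

[15] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice-Hall, 1996.

[16] H. Liang, X. Zhou, and C. Zhao, "A hierarchical OPF algorithm with improved gradient evaluation in three-phase networks," arXiv:2306.04350.

[17] M. Mester, "An exact componentwise voltage-monotonicity threshold for radial distribution networks," arXiv:2609.18988.

[18] L. Ortmann, A. Hauswirth, I. Caduff, F. Dörfler, and S. Bolognani, "Experimental validation of feedback optimization in power distribution grids," arXiv:1910.03384.

[19] G. Qu and N. Li, "Optimal distributed feedback voltage control under limited reactive power," arXiv:1810.11121.
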